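\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}

\title{Difference graphs under hidden confounding:\\ complete criteria for generic identification from three populations in nonlinear additive noise models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A difference graph records which direct effects vary between populations and leaves the rest of the causal graph unspecified. This paper determines which causal effects such a graph identifies when the mechanisms are nonparametric and any variables may share hidden confounders. The models have additive noise, smooth mechanisms satisfying a mild growth condition, and a shared but unknown ordering. The noise has a positive joint density that is the same in all populations up to location. For three or more populations, we give necessary and sufficient graphical conditions for the generic identifiability, in the sense of Baire category, of total effects, direct effects, and the corresponding causal changes. The conditions rest on inclusions between parent sets of the difference graph, and they require neither an adjustment set nor a valid instrument. The number three is exact for total effects, direct effects and direct changes, whatever the number of variables. With two populations these quantities are generically identifiable only in trivial cases, and further populations do not weaken the conditions.
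\end{abstract}

\section{Introduction}

Multi-site epidemiological studies measure the same variables in several populations. Investigators can rarely draw the causal graph of any one site, but they may know which relations vary between sites. For instance, the influence of age on a prescribed dose may depend on local guidelines. A difference graph encodes this knowledge: it has an edge $X\to Y$ when the direct effect of $X$ on $Y$ varies \citep{Wang2018}.

\citet{Assaad2024} initiated the use of these graphs for causal reasoning. Assuming no hidden confounding, that work characterizes when one adjustment set is valid in all causal graphs that agree with a difference graph. It treats total effects in nonparametric models and direct effects in linear models, and it names nonparametric direct effects and hidden confounding as open directions. Adjustment cannot handle unrestricted confounding, since the exposure and the outcome may then have a hidden common cause.

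Adjustment, however, analyzes each population alone, and it uses the difference graph only as information on the causal ordering. A missing edge says more: it states that a part of a mechanism is equal across populations. This paper works out what those equalities imply. We consider additive noise models with smooth mechanisms of moderate growth and a shared ordering. The noise terms may be arbitrarily dependent, but their joint density is positive and is the same in all populations up to location.

Say that $W$ \emph{masks} $X$ if $W\ne X$ and every parent of $X$ in the difference graph is also a parent of $W$. With at least three populations, we prove that the total effect of $X$ on $Y$ is generically identifiable if and only if $Y$ is an ancestor of $X$ or every vertex that masks $X$ is a proper descendant of $Y$. Genericity is meant in the sense of Baire category. We obtain equally complete conditions for controlled and natural direct effects and for total and direct causal changes. For example, the graph $Z\to X\to Y$ generically identifies all these quantities. This holds although the three variables may be confounded, the population acts directly on each of them, and the effect of interest itself varies. With two populations, in contrast, no difference graph generically identifies a nontrivial total effect, direct effect or direct change.

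Section~\ref{sec:setting} sets up the model. Section~\ref{sec:noise} describes the models that three populations cannot tell apart. Sections~\ref{sec:total} and~\ref{sec:direct} derive the conditions for total and direct effects, and Section~\ref{sec:two} treats two populations. Section~\ref{sec:rw} discusses related works, and Section~\ref{sec:conclusion} concludes. Capital letters stand for variables and blackboard letters for sets of variables. We write $v_X$ and $v_\A$ for coordinates of a point $v$, and $\partial_X$ for the derivative in coordinate $X$.

\section{Difference graphs, hidden confounding, and generic identifiability}
\label{sec:setting}

Let $\V$ be a set of $n$ real variables observed in populations $k=0,\dots,m$. Population $k$ follows the structural causal model (SCM) \citep{Pearl2000}
\[
Y:=F^k_Y(\V)+U_Y,\qquad F_Y^k=f_Y+\delta_Y^k,\qquad \delta_Y^0=0,\qquad Y\in\V .
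\]
We call these $m+1$ SCMs a \emph{family}. Every family in this paper satisfies the following three assumptions.

\begin{assumption}\label{as:noise}
The noise vector $U$ has the same density $q$ in all populations, and $q>0$ almost everywhere on $\R^n$.
\end{assumption}

\begin{assumption}\label{as:order}
There is an ordering $\prec$ of $\V$ such that each $F^k_Y$ depends only on predecessors of $Y$.
\end{assumption}

\begin{assumption}\label{as:reg}
Each $F_Y^k$ is \emph{regular}: it is smooth, and each of its derivatives of order at least zero is bounded in absolute value by some finite iterate of the exponential function evaluated at $|v|$.
\end{assumption}

The components of $U$ need not be independent, so no pattern of hidden confounding is excluded. Changes in the location of the noise are absorbed by the functions $\delta_Y^k$. Regular functions are closed under sums, products, derivatives and composition.

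In a directed acyclic graph (DAG) $\G$, we write $Pa(Y,\G)$, $An(Y,\G)$ and $De(Y,\G)$ for the parents, ancestors and descendants of $Y$. The last two sets contain $Y$, and the word \emph{proper} excludes it. A \emph{source} is a vertex without parents.

\begin{definition}[Difference graph]
The difference graph of a family has an edge $X\to Y$ if some $\delta_Y^k$ depends on $v_X$, that is, if the controlled direct effect of $X$ on $Y$ is not the same in all populations. A family is \emph{compatible} with a DAG $\D$ if each $\delta^k_Y$ depends only on $Pa(Y,\D)$ and its ordering $\prec$ is a topological ordering of $\D$.
\end{definition}

Every family is compatible with its own difference graph. Note that $\D$ does not constrain intercepts: at a source $Y$, the functions $\delta_Y^k$ with $k\ge1$ are arbitrary constants. From now on $\D$ is fixed, and graphical terms refer to $\D$ unless stated otherwise.

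Let $X\neq Y$. Write $V^k_x(u)$ for the solution of the equations of population $k$ with noise $u$ under $\mathrm{do}(X=x)$, and $Y^k_x(u)$ for its coordinate $Y$. We study four quantities, each taken for all $k$, $x$ and $x'$.
\begin{itemize}
\item The \emph{total effect} is the law $\Pr^k(y\mid\mathrm{do}(x))$ of $Y_x^k(U)$.
\item The \emph{total causal change} is the law of $\Delta^k_{x,x'}(U)$, where $\Delta^k_{x,x'}=(Y^k_x-Y^k_{x'})-(Y^0_x-Y^0_{x'})$. When the average total effects exist, its mean is their difference.
\item The \emph{direct effect} is the function $\partial_XF_Y^k$. Knowing it amounts to knowing all controlled direct effects of $X$ on $Y$.
\item The \emph{direct causal change} is the function $\partial_X\delta_Y^k$.
\end{itemize}

\begin{definition}[Identifiability]
A \emph{rival} of a family is a family that is compatible with $\D$ and has the same observational distributions $\Pr^0,\dots,\Pr^m$. A quantity is identifiable at a family if it takes the same value in all rivals.
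\end{definition}

A rival may have its own ordering, causal graph and noise density.

Identifiability can fail by coincidence, for example when two populations are identical. To set such cases aside we need a topology. For $\A\subseteq\V$, let $\mathcal F(\A)$ be the space of smooth functions of $v_\A$ whose derivatives of all orders are square integrable under the standard Gaussian measure, with these $L^2$ norms as seminorms. Put $\mathcal F(\emptyset)=\R$. This is a Fr\'echet space, and Hermite expansions show that polynomials are dense in it. By the Sobolev inequality on unit balls, its elements are regular, and convergence in it implies locally uniform convergence of all derivatives.

For a DAG $\G$ such that $\G\cup\D$ is acyclic, let $\Theta_\G$ be the product space of all $\theta=(f,\delta^1,\dots,\delta^m)$ with
\[
f_Y\in\mathcal F(Pa(Y,\G)),\qquad \delta_Y^k\in\mathcal F(Pa(Y,\D)).
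\]
Here $\G$ is the unknown causal graph of population $0$. Let $\mathcal Q$ be the set of almost everywhere positive densities, with the $L^1$ distance. A set is \emph{residual} if its complement is a countable union of nowhere dense sets. By Baire's theorem, residual subsets of $\Theta_\G$ are dense.

\begin{definition}[Genericity]
A property holds \emph{generically} if, for every such $\G$, there is a residual set of $\theta\in\Theta_\G$ for each of which the property holds at $(\theta,q)$ for an open dense set of $q\in\mathcal Q$.
\end{definition}

Only the true family is taken to be generic. Its rivals are arbitrary. All our conditions use the following relation.

\begin{definition}[Masking]
A vertex $Y$ \emph{masks} a vertex $W\ne Y$ if $Pa(W,\D)\subseteq Pa(Y,\D)$.
\end{definition}

A source is masked by every other vertex. A vertex $Y$ never masks one of its proper descendants, because such a descendant has a parent in $De(Y,\D)$.

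\begin{problem}
For which $\D$ are the total effect and the total causal change of $X$ on $Y$ generically identifiable from at least three populations?
\end{problem}

\begin{problem}
For which $\D$ are the direct effect and the direct causal change of $X$ on $Y$ generically identifiable from at least three populations?
\end{problem}

\section{Identification of the noise using three populations}
\label{sec:noise}

A \emph{shear} for $\prec$ is a map of $\R^n$ that adds to each coordinate a regular function of the preceding ones. Shears form a group and preserve volume. The \emph{residual map} of population $k$ is the shear $r^k$ given by $r^k_Y(v)=v_Y-F_Y^k(v)$. It carries $\Pr^k$ to the law of $U$. Hence
\[
S_k=(r^0)^{-1}\circ r^k
\]
carries $\Pr^k$ to $\Pr^0$. Objects that belong to a rival are marked with a tilde.

\begin{theorem}\label{thm:noise}
Let $m\ge2$. Under Assumptions~\ref{as:noise}--\ref{as:reg}, the following holds generically. The ordering of every rival is also an ordering of the true family. Moreover, $\tilde r^k=\Psi\circ r^k$ for all $k$, where $\Psi$ is a shear with coordinates $\Psi_Y(u)=u_Y-\varphi_Y(u)$ such that:
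\begin{enumerate}[label=(\roman*)]
\item $\varphi_Y$ depends only on the coordinates of vertices masked by $Y$;
\item if $W\notin Pa(Y,\D)$, then $(\partial_W\varphi_Y)\circ r^k$ is the same function for all $k$, and $\partial_W\varphi_Y$ depends only on the coordinates of sources.
\end{enumerate}
\end{theorem}

For $\A\subseteq\V$, call a regular function $\varphi$ \emph{$\A$-stable} if $\varphi\circ r^k-\varphi\circ r^0$ depends only on $v_\A$ for every $k$.

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
Lemma~\ref{lem:order} gives the claim about the ordering. Lemma~\ref{lem:rival} gives $\Psi$ and shows that $\varphi_Y$ is $Pa(Y,\D)$-stable. Parts (a) and (c) of Lemma~\ref{lem:rigid} then give (i) and the first half of (ii). That half makes $\partial_W\varphi_Y$ an $\emptyset$-stable function, so part (a) also gives the second half.
\end{proof}

Thus the noise of a variable can be confused only with the noise of the vertices it masks. An example shows the role of the third population. Let $Z\prec X\prec Y$, let $Z\to X$ be the only edge of $\D$, and put $f_Z=0$ and $a_k=\delta_Z^k$. Stability of $\varphi=\varphi_Y$ means that, for some constants $c_k$,
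\[
\varphi\big(z-a_k,\;u-\delta_X^k(z)\big)=\varphi(z,u)+c_k,\qquad k=1,2.
\]
Applying the two identities in both orders shows that $\varphi(z,\cdot)$ has the period
\[
\kappa(z)=\delta^1_X(z)+\delta^2_X(z-a_1)-\delta^2_X(z)-\delta^1_X(z-a_2).
\]
By the identity for $k=1$, it also has the period $\kappa(z-a_1)$. If these two periods are incommensurable for a dense set of $z$, then $\varphi$ does not depend on $u$.

In a general graph, the constants $c_k$ become unknown functions, possibly of $X$ and of other variables that move with $X$. The proof must eliminate these functions. We first deal with the unknown ordering.

\begin{lemma}\label{lem:order}
Generically, the ordering of every rival is a topological ordering of $\G\cup\D$.
\end{lemma}

\begin{proof}
For an edge $Z\to W$ of $\G$, the number $\partial_Z(S_1)_W(0)$ is continuous in $\theta$. When the mechanisms are polynomials of degree at most $d\geq 2$, it is a polynomial in their coefficients. It equals $-2$ if $f_W=v_Z^2$, $\delta_Z^1=1$ and all other components of $\theta$ vanish. So these numbers are all nonzero for an open dense set of $\theta$. Fix such a $\theta$.

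Let $\A$ contain $W$ but not $Z$, for some edge $Z\to W$ of $\G$. Define
\[
c^k(s)=\sup\{\textstyle\Pr^k(v_\A\in B):\operatorname{vol}(B)\le s\}.
\]
If $\A$ is an initial segment of the ordering of a rival, then $\tilde S_1$ induces a volume preserving bijection between the two marginals on $\A$, so $c^1=c^0$. There are finitely many sets $\A$, so it suffices to show that $c^1\neq c^0$ for an open dense set of $q$. This set is open because $c^k(s)$ is Lipschitz in $q$.

For density, note that at the origin the matrix $\partial(S_1)_\A/\partial v_\A$ is invertible and the column $\partial_Z(S_1)_\A$ is nonzero. We can therefore exchange one element of $\A$ for $Z$ and get a set $\A'$ for which $\partial(S_1)_\A/\partial v_{\A'}$ is invertible. On a small cube around the origin, $v\mapsto((S_1v)_\A,v_{\V\setminus\A'})$ is then a diffeomorphism with Jacobian bounded away from zero.

Let $\nu_\rho$ be uniform on the part of this cube where $v_\A\in[0,\rho]^{\A}$. Under $\nu_\rho$, the conditional density of $v_{\A'}$ given the other coordinates is $O(\rho^{1-|\A|})$. The density of $(S_1v)_\A$ therefore obeys the same bound. Now mix $q$, with weight $1-t$, and the image of $\nu_\rho$ under $r^1$, with weight $t$. The mixture lies in $\mathcal Q$, within $2t$ of $q$. It satisfies $c^1(\rho^{|\A|})\ge t$, whereas $c^0(\rho^{|\A|})\to0$ as $\rho\to0$. Since $t\in(0,1)$ is arbitrary, density follows.
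\end{proof}

The next lemma uses the uniqueness of triangular transport maps \citep{Rosenblatt1952,Knothe1957}. It needs no genericity.

\begin{lemma}\label{lem:rival}
Consider a compatible family with ordering $\prec$. Its rivals with the same ordering are exactly the families with residual maps $\Psi\circ r^k$ and noise $\Psi(U)$, where $\Psi$ is a shear and each $\varphi_Y=u_Y-\Psi_Y$ is $Pa(Y,\D)$-stable. Their mechanisms are
\begin{equation}\label{eq:mech}
\tilde F_Y^k=F_Y^k+\varphi_Y\circ r^k .
\end{equation}
\end{lemma}

\begin{proof}
For a rival with ordering $\prec$, the shear $\tilde S_k\circ S_k^{-1}$ preserves $\Pr^0$. Suppose that it fixes the coordinates before $Y$. It then translates the conditional law of $Y$ given these coordinates, and it preserves that law almost surely. No probability law on $\R$ is invariant under a nonzero translation. So the shear fixes coordinate $Y$ almost everywhere, and hence everywhere by positivity and continuity. By induction, $\tilde S_k=S_k$.

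With $\Psi=\tilde r^0\circ(r^0)^{-1}$, we get $\tilde r^k=\tilde r^0\circ S_k=\Psi\circ r^k$, which is \eqref{eq:mech}. Therefore $\varphi_Y\circ r^k-\varphi_Y\circ r^0=\tilde\delta_Y^k-\delta_Y^k$, and $\varphi_Y$ is $Pa(Y,\D)$-stable. Conversely, any such $\Psi$ defines a compatible family. It has the same distributions because $(\Psi\circ r^k)^{-1}(\Psi(U))=(r^k)^{-1}(U)$.
\end{proof}

It remains to study stable functions. Given $\theta$ and $\varphi$, write $E_k=\varphi\circ r^k-\varphi\circ r^0$. When the mechanisms are polynomials, these functions satisfy a finite identity in which one term can be separated from all the others.

\begin{lemma}\label{lem:loop}
Fix $k\in\{1,\dots,m\}$ with $m\ge 2$, a vertex $Z$, and $b\in\R^n$. For a dense set of $\theta\in\Theta_\G$, there are polynomial shears $w_0,\dots,w_L$, signs $s_j$ and indices $k_j$ such that $w_0=\mathrm{id}$, $s_0=1$, $k_0=k$, and
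\begin{equation}\label{eq:loop}
\sum_{j=0}^L s_j\,E_{k_j}\circ w_j=0\quad\text{for every function }\varphi,
\end{equation}
while $(w_jb)_Z\neq b_Z$ for all $j\ge1$.
\end{lemma}

\begin{proof}
Choose $l\in\{1,\dots,m\}$ different from $k$, and let all components of $\theta$ be polynomials of degree at most $d$. Give the $i$th variable in a topological ordering of $\G\cup\D$ the weight $(d+1)^i$. Composition with a residual map sends each monomial to itself plus terms of smaller weighted degree. The group generated by the residual maps thus acts by unitriangular matrices on the polynomials of weighted degree at most $(d+1)^n$. This space contains the coordinates, so the action is faithful. Hence the group is nilpotent, of class less than an integer $c$ that depends only on $n$ and $d$.

Define words, whose letters are applied from left to right, by
\[
\omega_0=S_k,\qquad \omega_{i+1}=S_l\,\omega_i\,S_l^{-1}\,\omega_i^{-1}.
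\]
By nilpotency, $\omega_c$ traces a closed path from every starting point. Each step traverses an arrow $v\to S_hv$, with $h\in\{k,l\}$, forwards or backwards. Call $v$ the \emph{tail} of the step. For $g=\varphi\circ r^0$ we have $E_h=g\circ S_h-g$. So the values of $E_h$ at the tails, signed by the direction of the steps, sum to zero.

Define the \emph{height} of a position in a word as the net exponent of $S_l$ read so far. We claim that all tails in $\omega_i$ have height at most $i$, and that exactly one has height $i$, namely the tail of a forward step of $S_k$. This is clear for $i=0$. In $\omega_{i+1}$, the first copy of $\omega_i$ is raised by one, the two new steps have tails of height zero, and the tails of $\omega_i^{-1}$ have height at most $i$. The claim follows.

Express all tails of $\omega_c$ as functions $w_j$ of the highest one. This gives \eqref{eq:loop}, and for $j\ge1$ the word $w_j$ has a negative net exponent of $S_l$. The number $(w_jb)_Z-b_Z$ is a polynomial in the coefficients of $\theta$. It is nonzero when $\delta_Z^l=1$ and all other components vanish. So these finitely many numbers are all nonzero for a dense set of coefficients. Since $d$ is arbitrary and polynomials are dense in $\Theta_\G$, the lemma follows.
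\end{proof}

The next lemma eliminates the unknown functions. It adapts the method of \citet{Abel1823} for functional equations, using common multiples of differential operators in the manner of \citet{Ore1931}.

\begin{lemma}\label{lem:test}
Let $w_0,\dots,w_L$ be polynomial shears, $Z$ a vertex, $B$ a ball and $C\ge1$. There are $\lambda>0$ and a smooth real function $\mu$ supported in $B$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\int (H\circ w_j)\,\mu\,dv=0$ for every $j$ and every smooth $H$ that does not depend on $v_Z$;
\item $\int T(v)\cos(\lambda v_Z)\,\mu(v)\,dv\ge1$ for every continuous $T$ with $1\le T\le C$ on $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider linear differential operators whose coefficients are real rational functions. Call an operator of order $p$ \emph{monic} if its coefficient of $\partial_Z^p$ is $1$. Products of monic operators are monic. Define polynomial vector fields $\xi_j$ by $\xi_j(H\circ w_j)=(\partial_ZH)\circ w_j$. They are monic, because $\partial_Z(w_j^{-1})_Z=1$.

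We claim that some monic operator $\Lambda$ is a left multiple of every $\xi_j$. By induction, it suffices to find a monic common left multiple of a monic operator $\Lambda_0$ and a monic vector field $\xi$. Put $\Lambda_{i+1}=\xi\Lambda_i-\Lambda_i\xi$. Then $\xi^i\Lambda_0$ equals $\Lambda_i$ modulo left multiples of $\xi$. The order of each $\Lambda_i$ is at most that of $\Lambda_0$, so they all lie in a finite-dimensional space over the field of rational functions. Thus $\Lambda_s=\sum_{i<s}a_i\Lambda_i$ for some $s$ and some rational functions $a_i$. The operator $(\xi^s-\sum_{i<s}a_i\xi^i)\Lambda_0$ has the required properties.

Choose a smooth $\chi\ge0$ with $\int\chi=4$, supported in a ball inside $B$ on which neither $\Lambda$ nor its left cofactors have poles. Let $p$ be the order of $\Lambda$ and $\Lambda^*$ its formal adjoint. Set
\[
\mu=\operatorname{Re}\big[(\mathrm i\lambda)^{-p}\Lambda^*(\chi e^{-\mathrm i\lambda v_Z})\big].
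\]
If $\partial_ZH=0$, then $\Lambda(H\circ w_j)=0$ on that ball, and integration by parts gives (i). Since $\Lambda$ is monic, $\mu=\chi\cos(\lambda v_Z)+O(1/\lambda)$ uniformly. The integral in (ii) is therefore at least $\int\chi\cos^2(\lambda v_Z)\,dv-O(C/\lambda)$, which tends to $2$ as $\lambda\to\infty$.
\end{proof}

We now combine the two lemmas. We perturb a polynomial family slightly, and evaluate the stability equations of the perturbed family along the closed path of the unperturbed one.

\begin{lemma}\label{lem:rigid}
Let $m\ge2$. For a residual set of $\theta\in\Theta_\G$, the following hold for every $\A$, every $\A$-stable $\varphi$, every vertex $W$ and every $k$.
\begin{enumerate}[label=(\alph*)]
\item If $Pa(W,\D)\not\subseteq\A$, then $\partial_W\varphi=0$.
\item If $Pa(W,\G)\not\subseteq\A$, then $(\partial_W\varphi)\circ r^k=(\partial_W\varphi)\circ r^0$.
\item If $W\notin\A$, then $(\partial_W\varphi)\circ r^k=(\partial_W\varphi)\circ r^0$.
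\end{enumerate}
\end{lemma}

\begin{proof}
We prove (a) and (b) together. Fix $\A$, $W$, $k\ge1$, and a vertex $Z\notin\A$ in the relevant parent set. For $h=1,\dots,m$, define
\begin{align*}
\text{in case (a):}\quad &T_k=(\partial_W\varphi)\circ r^k,\quad T_h=0\ \text{ for }h\ne k;\\
\text{in case (b):}\quad &T_h=(\partial_W\varphi)\circ r^h-(\partial_W\varphi)\circ r^0 .
\end{align*}
We must show that $T_k=0$.

Let $B$ be a ball with rational center $b$ and rational radius, and let $M$ be a positive integer. Let $\mathcal N(B,M)$ be the set of $\theta$ that admit an $\A$-stable $\varphi$ with two properties: $T_k\ge1$ on $B$, and the first and second derivatives of $\varphi$ at each $u$ are bounded by the $M$th iterated exponential of $|u|$. If $T_k\ne0$ for some stable function, then a scalar multiple of that function places $\theta$ in one of these countably many sets. It thus suffices to show that every nonempty open set $\mathcal O$ has a nonempty open subset disjoint from $\mathcal N(B,M)$.

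\emph{Choice of a perturbation.} Take $\theta^*\in\mathcal O$, together with $w_j$, $s_j$ and $k_j$, as in Lemma~\ref{lem:loop}. These objects stay fixed. Choose a closed ball $B'\subseteq B$ around $b$ so small that its projection $I$ on coordinate $Z$ is disjoint from the projection $I'$ of $\bigcup_{j\ge1}w_jB'$. Put $K=\bigcup_{j\ge0}w_jB'$.

We consider only those $\theta$ whose residual maps are within distance $1$ of those of $\theta^*$ on $K$. For these $\theta$, the bound on the derivatives of $\varphi$ gives $|T_h|\le C$ on $K$, with $C\ge1$ independent of $\theta$ and $\varphi$. Take $\lambda$ and $\mu$ from Lemma~\ref{lem:test}, applied to $B'$ and $C$. By the Weierstrass theorem, there is a polynomial $\eta$ of one variable that approximates $\cos(\lambda z)$ on $I$, and $0$ on $I'$, within $1/(2(L+1)C\|\mu\|_1)$. Whenever $T_k\ge1$ on $B$, Lemma~\ref{lem:test}(ii) then gives
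\begin{equation}\label{eq:half}
\sum_{j=0}^Ls_j\int\eta\big((w_jv)_Z\big)\,T_{k_j}(w_jv)\,\mu(v)\,dv\ \ge\ \tfrac12 .
\end{equation}

Obtain $\theta_t$ from $\theta^*$ by adding $t\eta(v_Z)$ to $\delta_W^k$ in case (a), and to $f_W$ in case (b). By the choice of $Z$, we have $\theta_t\in\Theta_\G$. Let $\mathcal O_t$ be the set of $\theta\in\mathcal O$ whose residual maps are at uniform distance less than $t^2$ from those of $\theta_t$ on $K$. For small $t>0$, this set is open and nonempty, and its elements satisfy the restriction above.

\emph{Contradiction.} Suppose that $\theta\in\mathcal O_t\cap\mathcal N(B,M)$, with witness $\varphi$. Let $E_h$ and $T_h$ be computed from $(\theta,\varphi)$, and let $E_h^*$ be computed from $(\theta^*,\varphi)$. Taylor's formula gives
\[
E_h^*(v)=E_h(v)+t\,\eta(v_Z)\,T_h(v)+O(t^2),\qquad v\in K,
\]
where the constant does not depend on $t$, $\theta$ or $\varphi$. Substitute this in \eqref{eq:loop}, which holds for the $E_h^*$, and integrate against $\mu$. By stability, $E_h$ does not depend on $v_Z$, so its terms vanish by Lemma~\ref{lem:test}(i). Then \eqref{eq:half} yields $0\ge t/2-O(t^2)$, which is false for small $t$. This proves (a) and (b).

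\emph{Proof of (c).} Let $W\notin\A$, so that $\partial_WE_k=0$. By (a), only vertices $R$ with $Pa(R,\D)\subseteq\A$ contribute to the chain rule. For these vertices, $\partial_Wr^k_R=\partial_Wr^0_R$. Hence
\[
0=\sum_R\big[(\partial_R\varphi)\circ r^k-(\partial_R\varphi)\circ r^0\big]\,\partial_Wr^0_R .
\]
For $R\ne W$, either $\partial_Wr^0_R=0$, or $W\in Pa(R,\G)$ and the bracket vanishes by (b). Since $\partial_Wr^0_W=1$, the bracket for $R=W$ vanishes too.
\end{proof}

\section{Identification of total effects under hidden confounding}
\label{sec:total}

This section solves Problem 1, first for total effects and then for total causal changes.

\begin{theorem}\label{thm:total}
Let $m\ge2$. Under Assumptions~\ref{as:noise}--\ref{as:reg}, the total effect of $X$ on $Y$ is generically identifiable in $\D$ if and only if:
\begin{enumerate}[label=\textbf{A.\arabic*}]
\item\label{A1} $Y\in An(X,\D)$; or
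\item\label{A2} every vertex that masks $X$ is a proper descendant of $Y$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:totalchange}
Let $m\ge2$. Under Assumptions~\ref{as:noise}--\ref{as:reg}, the total causal change of $X$ on $Y$ is generically identifiable in $\D$ if and only if:
\begin{enumerate}[label=\textbf{B.\arabic*}]
\item\label{B1} Condition~\ref{A1} or Condition~\ref{A2} holds; or
\item\label{B2} every vertex that masks $X$ lies in $De(Y,\D)$, and $X\notin Pa(Y,\D)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:total} and~\ref{thm:totalchange}]
Under Condition~\ref{A1}, $Y$ precedes $X$ in every compatible family. Then $\Pr^k(y\mid \mathrm{do}(x))=\Pr^k(y)$ and the change is zero. Lemma~\ref{lem:totalsuff} covers the other sufficient conditions, and Lemma~\ref{lem:totalnec} proves necessity.
\end{proof}

Table~\ref{tab:examples} gives examples. Its third row shows a change that is identifiable although the effect is not. Its fourth row is the graph of \citet[Figure~1(m)]{Assaad2024}, which admits no common back-door set even without hidden confounding.

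\begin{table}[h]
\centering
\begin{tabular}{lcccc}
\toprule
Difference graph & Total effect & Total change & Direct effect & Direct change\\
\midrule
$Z\to X\to Y$ & yes & yes & yes & yes\\
$Z\to X\to Y$, with $W$ isolated & yes & yes & no & yes\\
$X\leftarrow Z\to Y$ & no & yes & no & yes\\
$Z\to X\to Y\leftarrow W$ & yes & yes & no & no\\
$X\to Y$ & no & no & no & no\\
\bottomrule
\end{tabular}
\caption{Generic identifiability for the exposure $X$ and the outcome $Y$, with at least three populations.}
\label{tab:examples}
\end{table}

Sufficiency holds in a stronger form: a rival assigns the same counterfactual values to each unit.

\begin{lemma}\label{lem:totalsuff}
Let $m\ge2$. Generically, every rival satisfies $\tilde Y_x^k\circ\Psi=Y_x^k$ under Condition~\ref{A2}, and $\tilde\Delta^k_{x,x'}\circ\Psi=\Delta^k_{x,x'}$ under Condition~\ref{A2} or~\ref{B2}.
\end{lemma}

\begin{proof}
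Use the ordering and the shear of Theorem~\ref{thm:noise}. Let $v=V_x^k(u)$ and $u^{k,x}=r^k(v)$. The vector $u^{k,x}$ differs from $u$ only in coordinate $X$. That coordinate is $x-F_X^k(v)$, where $F_X^k(v)$ does not depend on $x$.

Under either condition, no predecessor of $Y$ masks $X$. So Theorem~\ref{thm:noise}(i) gives $\tilde r^k_W(v)=\Psi_W(u^{k,x})=\Psi_W(u)$ for all $W\prec Y$ with $W\neq X$. Hence, before $Y$, the point $v$ also solves the intervened equations of the rival with noise $\Psi(u)$. By \eqref{eq:mech},
\begin{equation}\label{eq:cf}
\tilde Y_x^k(\Psi(u))=Y_x^k(u)+\varphi_Y(u^{k,x})-\varphi_Y(u).
\end{equation}
Under Condition~\ref{A2}, $Y$ does not mask $X$, and the last two terms cancel.

Under Condition~\ref{B2}, it suffices to show that $\varphi_Y$ is affine in $u_X$, since then $\varphi_Y(u^{k,x})-\varphi_Y(u^{k,x'})$ does not depend on $k$. If $X$ is not a source, this follows from Theorem~\ref{thm:noise}(ii). If $X$ is a source, then all other vertices mask it and so lie in $De(Y,\D)$. Either $Y$ is then first in the ordering and $\varphi_Y$ is constant, or $X$ is first and is the only predecessor of $Y$. In the latter case, Theorem~\ref{thm:noise}(ii) shows that the function $\partial_X\varphi_Y$ of one variable has the periods $\delta_X^1$ and $\delta_X^2$. These constants are generically incommensurable, so $\partial_X\varphi_Y$ is constant.
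\end{proof}

All necessity proofs for $m\ge2$ use one construction. To \emph{modify $R$ by $\varphi$} means to apply Lemma~\ref{lem:rival} with $\varphi_R=\varphi$ and with all other $\varphi_W$ equal to zero.

\begin{lemma}\label{lem:witness}
Suppose that $R$ masks $W$ and that $W\prec R$ in a topological ordering of $\G\cup\D$. For every $(\theta,q)\in\Theta_\G\times\mathcal Q$, modifying $R$ by $u_W$ gives a rival. So does modifying $R$ by $u_W^2$, provided that $\{W\}\cup Pa(W,\G)\subseteq Pa(R,\D)$. If such a modification alters one of the four quantities at a single $(\theta,q)$, then that quantity is not generically identifiable.
\end{lemma}

\begin{proof}
The function $u_W$ is $Pa(R,\D)$-stable because $r_W^k-r_W^0=-\delta_W^k$. Under the additional condition, each $r_W^k$ depends only on $Pa(R,\D)$, so $u_W^2$ is stable too. In the family and in its rival, the derivatives of the mechanisms at a point are continuous in $\theta$, and the laws of the counterfactuals are weakly continuous in $(\theta,q)$. A disagreement therefore persists on a nonempty open subset of $\Theta_\G\times\mathcal Q$, which rules out generic identifiability.
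\end{proof}

The modification adds to $\delta^k_R$ a function that does not involve $\delta^k_R$. So, on a dense open part of that subset, both families have difference graph exactly $\D$. In the constructions below, $q$ is arbitrary, $\G$ has only the edges mentioned, and unspecified components of $\theta$ are zero.

\begin{lemma}\label{lem:totalnec}
If Conditions~\ref{A1} and~\ref{A2} fail, the total effect is not generically identifiable. If Condition~\ref{B2} also fails, neither is the total causal change.
\end{lemma}

\begin{proof}
Suppose first that some $W\notin De(Y,\D)$ masks $X$. There is no directed path from $W$ to $X$, from $Y$ to $W$, or from $Y$ to $X$. So $\D$ has a topological ordering with $X\prec W\prec Y$. Let $\G$ be $W\to Y$, with $f_Y=v_W^2$ and $\delta_W^1=1$. Then $Y_x^k$ does not depend on $x$. After modifying $W$ by $u_X$, the counterfactual outcome is
\[
(x+\delta_W^k+U_W-U_X)^2+U_Y .
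\]
It tends to infinity with $x$, so its law depends on $x$. Moreover, $\tilde\Delta^1_{x,x'}=2(x-x')$. Both quantities are altered.

Otherwise $Y$ masks $X$, and we can take $X\prec Y$. At $\theta=0$, modifying $Y$ by $u_X$ replaces the outcome $U_Y$ by $x+U_Y-U_X$, which alters the total effect. If Condition~\ref{B2} also fails, then $X\in Pa(Y,\D)$. Take $\delta_X^1=1$ and modify $Y$ by $u_X^2$. This replaces $\Delta^1_{x,x'}=0$ by $-2(x-x')$. Lemma~\ref{lem:witness} applies in each case.
\end{proof}

\section{Mediation analysis under hidden confounding in a nonparametric setting}
\label{sec:direct}

This section solves Problem 2. The relevant vertices are now those that $Y$ masks.

\begin{theorem}\label{thm:direct}
Let $m\ge2$. Under Assumptions~\ref{as:noise}--\ref{as:reg}, the direct effect of $X$ on $Y$ is generically identifiable in $\D$ if and only if:
\begin{enumerate}[label=\textbf{C.\arabic*}]
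\item\label{C1} $Y\in An(X,\D)$; or
\item\label{C2} every vertex masked by $Y$ is a proper ancestor of $X$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:directchange}
Let $m\ge2$. Under Assumptions~\ref{as:noise}--\ref{as:reg}, the direct causal change of $X$ on $Y$ is generically identifiable in $\D$ if and only if:
\begin{enumerate}[label=\textbf{D.\arabic*}]
\item\label{D1} $X\notin Pa(Y,\D)$; or
\item\label{D2} $Y$ masks no child of $X$, and every parent of $Y$ that is masked by $Y$ is a proper ancestor of $X$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:direct} and~\ref{thm:directchange}]
Under Conditions~\ref{C1} and~\ref{D1}, the respective quantity is zero in every compatible family. Lemmas~\ref{lem:directsuff} and~\ref{lem:directnec} give the rest.
\end{proof}

In the second row of Table~\ref{tab:examples}, the isolated vertex $W$ could be a mediator that is confounded with $Y$. This prevents identification of the direct effect, but the change in that effect remains identifiable.

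\begin{lemma}\label{lem:directsuff}
Let $m\ge2$. The direct effect is generically identifiable under Condition~\ref{C2}, and the direct causal change under Condition~\ref{D2}.
\end{lemma}

\begin{proof}
If $W$ is a proper ancestor of $X$, then $r^k_W$ does not depend on $v_X$. Under Condition~\ref{C2}, Theorem~\ref{thm:noise}(i) therefore gives $\partial_X(\varphi_Y\circ r^k)=0$, and \eqref{eq:mech} proves the first claim.

For the second claim, \eqref{eq:mech} gives
\[
\partial_X(\tilde\delta_Y^k-\delta_Y^k)=\sum_W\big[(\partial_W\varphi_Y)\circ r^k-(\partial_W\varphi_Y)\circ r^0\big]\partial_Xr_W^0-\sum_W\big[(\partial_W\varphi_Y)\circ r^k\big]\partial_X\delta_W^k,
\]
where $W$ ranges over the vertices masked by $Y$. None of them is a child of $X$, so the second sum vanishes. In the first sum, the bracket vanishes if $W\notin Pa(Y,\D)$, by Theorem~\ref{thm:noise}(ii). Otherwise $W$ is a proper ancestor of $X$, and $\partial_Xr^0_W=0$.
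\end{proof}

\begin{lemma}\label{lem:directnec}
If Conditions~\ref{C1} and~\ref{C2} fail, the direct effect is not generically identifiable. If Conditions~\ref{D1} and~\ref{D2} fail, the direct causal change is not generically identifiable.
\end{lemma}

\begin{proof}
In both cases $Y\notin An(X,\D)$. Suppose that $Y$ masks a vertex $W$ that is not a proper ancestor of $X$. Then $\D$ has a topological ordering with $X\preceq W\prec Y$. If $W=X$, let $\G$ be empty. Otherwise let $\G$ be $X\to W$, with $f_W=v_X$. In either case $\partial_Xr_W^0=\pm1$, so modifying $Y$ by $u_W$ alters the direct effect.

Now suppose that Conditions~\ref{D1} and~\ref{D2} fail, so that $X\in Pa(Y,\D)$. If a vertex $W$ as above is a parent of $Y$, use the same construction with $\delta_W^1=1$, and modify $Y$ by $u_W^2$. This adds $1-2r_W^0$ to $\delta_Y^1$, which alters the direct change. Otherwise $Y$ masks a child $W$ of $X$. Take $W\prec Y$ and $\delta_W^1=v_X$, and modify $Y$ by $u_W$. This adds $-v_X$ to $\delta^1_Y$. Lemma~\ref{lem:witness} applies in each case.
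\end{proof}

The same arguments settle the \emph{natural direct effect}. We define it as the law of $F_Y^k(v')-F_Y^k(v)$, where $v=V^k_{x'}(U)$ and $v'$ is obtained from $v$ by setting coordinate $X$ to $x$.

\begin{corollary}
Let $m\ge2$. Under Assumptions~\ref{as:noise}--\ref{as:reg}, the natural direct effect of $X$ on $Y$ is generically identifiable if and only if both the total effect and the direct effect are.
\end{corollary}

\begin{proof}
The case $Y\in An(X,\D)$ is trivial, so we exclude it. Under Condition~\ref{A2}, the proof of Lemma~\ref{lem:totalsuff} shows that all rivals agree on the coordinates of $v$ before $Y$. Together with the identifiability of $\partial_XF_Y^k$, this gives sufficiency.

Lemma~\ref{lem:witness} applies to the natural direct effect with the same proof. If Condition~\ref{C2} fails, the first construction of Lemma~\ref{lem:directnec} changes this effect from $0$ to $\pm(x-x')$. If Condition~\ref{C2} holds and Condition~\ref{A2} fails, then some $W\notin De(Y,\D)$ masks $X$. Take $X\prec W\prec Y$, let $\G$ be $X\to Y\leftarrow W$ with $f_Y=v_Xv_W$, and modify $W$ by $u_X$. For $x=x'+1$, the effect changes from $U_W$ to $x'+U_W-U_X$, whose law depends on $x'$.
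\end{proof}

\section{Non-identification using two populations}
\label{sec:two}

Lemma~\ref{lem:loop} used two maps $S_k$ to form a closed path. A single map that shifts the first variable has no periodic points, and the preceding results then fail.

\begin{theorem}\label{thm:two}
Let $m=1$. Consider any compatible family satisfying Assumptions~\ref{as:noise}--\ref{as:reg} in which $X\prec Y$ and the first vertex $Z$ has $\delta_Z^1\ne0$. Neither the total effect nor the direct effect of $X$ on $Y$ is identifiable at this family. If $X\in Pa(Y,\D)$, neither is the direct causal change. Consequently, with two populations, these quantities are generically identifiable only under the trivial Conditions~\ref{A1}, \ref{C1} and~\ref{D1}, respectively.
\end{theorem}

\begin{proof}
Let $S$ be the shear induced by $S_1$ on the coordinates before $Y$. Put $\tau(v)=v_Z/\delta_Z^1$, so that $\tau\circ S=\tau-1$. Let $\beta$ be smooth, compactly supported in $\{|\tau|<1/2\}$, and equal to $v_X$ near the origin. Let $\sigma$ be a smooth function of $\tau$ that is $0$ for $\tau\le0$ and $1$ for $\tau\ge1$. Define
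\[
g_0=\sum_{j\in\mathbb Z}\beta\circ S^j,\qquad
g_1=\sum_{j\ge1}\big((1-\sigma)v_X\big)\circ S^{-j}-\sum_{j\ge0}(\sigma v_X)\circ S^j .
\]
At a point $v$, only terms with $|j|\le|\tau(v)|+1$ contribute. Each coordinate of $S^jv-v$ is a sum of $|j|$ values of a fixed regular function, evaluated at earlier coordinates of the iterates. By induction along the ordering, each derivative of $S^j$ is bounded by a fixed iterated exponential of $|v|+|j|$. So $g_0$ and $g_1$ are regular. By construction,
\[
g_0\circ S=g_0,\qquad g_1\circ S-g_1=v_X,\qquad g_0=v_X\ \text{near the origin}.
\]

For any real $c$, modifying $Y$ by $c\,g_0\circ(r^0)^{-1}$ therefore gives a rival. It adds $c$ to the direct effect near the origin. Formula \eqref{eq:cf} holds for this rival, since only $Y$ is modified. It shows that the modification adds $c\,[g_0(V_x^0(U))-g_0(V)]$ to $Y^0_x(U)$, where $V=(r^0)^{-1}(U)$. For small $x\neq0$, the bracket is nonzero with positive probability. The resulting laws are then not tight as $c\to\infty$, so they cannot all equal the true law.

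If $X\in Pa(Y,\D)$, modifying $Y$ by $g_1\circ(r^0)^{-1}$ gives a rival in which $v_X$ is added to $\delta^1_Y$. Finally, if $Y\notin An(X,\D)$, the hypotheses hold on a nonempty open set of families with $\G$ empty. This proves the last claim.
\end{proof}

\section{Related works and discussion}
\label{sec:rw}

Most work on difference graphs concerns learning them from data \citep{Wang2018,Chen2023,Malik2024,Bystrova2026}. The identification problem, and the distinction between effects and changes used here, come from \citet{Assaad2024}. The two sets of results rest on different assumptions. That work needs neither additive nor stable noise for total effects, and it also allows different orderings. This paper allows hidden confounding and nonlinear direct effects, and its necessary conditions apply to every identification method in the model. Selection diagrams \citep{Bareinboim2012} also accommodate hidden confounding, but they require the causal graph.

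The closest identification arguments come from nonparametric models with discrete instruments. \citet{Torgovitsky2015} and \citet{DF2015} iterate the transport maps between the distributions of a treatment at different values of an instrument. The latter paper studies the orbits of the group that these maps generate, and \citet{Gunsilius2018} treats multivariate models. The use of the maps $S_k$ follows this idea. \citet{Saengkyongam2022} and \citet{Holovchak2025} also obtain nonlinear identification results from discrete instruments. These approaches exclude the instrument from the outcome equation. Here the population enters every equation through an unknown function, and Lemmas~\ref{lem:loop}--\ref{lem:rigid} serve to eliminate those functions.

Condition~\ref{A2} can be read as a graphical form of the practice of using an interaction as an instrument \citep{Card1995}. A related nesting condition governs the surrounded-node ambiguity in causal representation learning \citep{Jin2023}. Three environments are also known to suffice for linear models with shift interventions \citep{Rothenhausler2015} and for nonlinear causal discovery \citep{Montagna2026}. In both works the mechanisms stay fixed and the noise varies.

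Two further conclusions can be read from the proofs. First, Lemma~\ref{lem:rigid}(a) needs only $k=1$, and Lemma~\ref{lem:loop} uses population $l$ only through its intercepts. Theorems~\ref{thm:noise}--\ref{thm:directchange} therefore remain true if $\Theta_\G$ is restricted to constant $\delta^2$. It is enough to supplement two populations with a third that differs from the first only in its intercepts. Second, genericity in $q$ is used only in Lemma~\ref{lem:order}. If the ordering is known, for example from time, then the sufficient conditions apply to every positive noise density.

The results have limits. The difference graph is assumed correct, and the shape of the noise law may not vary between populations. Genericity is topological: it is not a probability-one statement, and it implies nothing about a prescribed subclass such as linear or bounded mechanisms. Finally, the paths of Lemma~\ref{lem:loop} can reach far into the tails of the distributions, and the proofs provide neither an estimator nor a rate of convergence.

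\section{Conclusion}
\label{sec:conclusion}

In nonlinear additive noise models with a shared ordering and a stable noise law, a difference graph can generically identify causal effects without knowledge of the causal graph or of the pattern of hidden confounding. With three or more populations, the masking relation determines exactly which total and direct effects, and which causal changes, it identifies. With two populations, nontrivial effects are not generically identifiable. Natural next steps are to replace Baire genericity by an almost sure statement, to find conditions under which estimation is stable, and to allow the ordering to vary between populations.

\end{document}
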